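# Finite-Time Instance Optimality for Competing Bandits via Stability Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study centralized bandit learning in matching markets with $N$ users and $K\ge N$ arms, where neither side knows its preferences. Basu (2025) bounded the binary stable regret by $O(K\log T/\Delta_{\mathcal A}^2)$, with $\Delta_{\mathcal A}$ the admissible gap, and left a tight bound open. We prove the finite-time bound
$$(1+\varepsilon)\,c_\delta(\theta)\log T+\tilde O\big(K/(\varepsilon^3\delta^2)\big),$$
simultaneously for all $\delta\le\Delta_{\mathcal A}$. The second term does not depend on $T$. The coefficient $c_\delta(\theta)$ is explicit, is at most $2K/\Delta_{\mathcal A}^2$, and for small $\delta$ is the best that any uniformly good policy can achieve. Computing it is NP-hard, yet the bound holds within a factor of two with polynomial amortized time per round. An anytime version loses only constant and logarithmic factors, and has bounded regret whenever the optimal coefficient vanishes. Finally, we show that the additive term $K/\delta^2$ is necessary.

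## 1 Introduction

A platform that repeatedly matches two sides of a market must often learn their preferences from the rewards of the matches it makes [1, 2]. A natural performance measure is the *binary stable regret*, the number of rounds in which the matching played is unstable. Basu [3] observed that one need not learn complete rankings, because a super-stable matching of the learned partial rankings is already stable. Combined with round-robin exploration, this gives
$$\mathbb E[R_{0/1}(T)]\le K+\frac{2\pi^2NK}{3}+\frac{96K\log T}{\Delta_{\mathcal A}^2}.\tag{1}$$
The same paper proves an asymptotic lower bound $c(\theta)\log T$ and leaves tightness open. It also notes that the generic route to optimality is computationally prohibitive.

Bound (1) charges every pair at the price of the hardest one. It also ignores that a pair belonging to some stable matching can be sampled at no cost. Exploiting these facts at a finite horizon raises two difficulties. First, a barely stable matching is expensive to recognize, so the amount of free exploration depends on the horizon. Second, the learner must choose which stable matching to certify, and the cheapest choice is NP-hard to evaluate.

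Our main contributions are as follows.

**A finite-time bound with the optimal leading term:** We define $c_\delta(\theta)$ as the cost of certifying stability using only matchings that are stable with margin $\delta$. One algorithm competes with every $\delta$ at once, paying a burn-in of $\tilde O(K/\delta^2)$ (Theorem 3.1). It also satisfies (1) up to a constant factor.

**Efficient and anytime algorithms:** A planner running in time $T^{1/4}\mathrm{poly}(K,\log T)$ approximates the certification cost within a factor of about two, plus an additive error proportional to $1/\log T$. After multiplication by $\log T$, that error fits inside the burn-in (Section 4).

**Lower bounds for both terms:** The coefficient $c^*(\theta)=\min_\delta c_\delta(\theta)$ is optimal on every Gaussian or Bernoulli instance. It can exceed the constant $c(\theta)$ of [3] by a factor $\Omega(N)$, so that constant is not attainable in general. The burn-in is optimal in the worst case up to logarithmic factors (Section 5).

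## 2 Problem Formulation

We use the reward model of [3], with $K\ge2$ and $T\ge3$. Let $V$ be the set of all $N+K$ agents and $E$ the set of user-arm pairs. For $e\in E$ and an endpoint $v\in e$, let $\theta_{v,e}\in[0,1]$ be the mean reward of $v$ from $e$. The means of each agent are distinct, and any partner is preferred to being unmatched. For a matching $M$, let $\theta_v(M)$ be the mean reward of $v$ in $M$, or zero if $v$ is unmatched.

In each round the platform chooses a matching and observes the rewards of all matched agents. Rewards are independent across agents and rounds. We treat two cases together.

**Subgaussian:** The noise is $1$-subgaussian. Set $d(a,b)=(a-b)^2/2$ and $\kappa=1$.

**Bernoulli:** The means lie in $(0,1)$. Set $d=kl$ and $\kappa=\max_{v,e}1/(\theta_{v,e}(1-\theta_{v,e}))$.

The algorithm knows which case applies, but not $\kappa$. The letter $C$ denotes constants depending only on $\kappa$, so they are absolute in the subgaussian case. Put $d^+(a,b)=d(a,b)$ if $a<b$, and $d^+(a,b)=0$ otherwise.

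A matching is *stable* if no pair prefer each other to their assignments. The regret $R_{0/1}(T)$ counts unstable rounds up to $T$. Its expectation bounds the pessimal stable regret of every user and arm [3], so our upper bounds apply to those as well.

### 2.1 Stability Margin and Certification Cost

Recall from [3] that a partial rank is *admissible* if it agrees with the true preferences and has a super-stable matching. This is a matching for which every outside pair has an endpoint that ranks its own partner strictly higher. The admissible gap $\Delta_{\mathcal A}$ is the maximum, over admissible partial ranks, of the smallest gap among their comparisons. We write $\Delta_{\min}$ for the smallest gap between two means of one agent.

**Definition 1 (Margin).** The margin of a matching is
$$\mathrm{mar}_\theta(M)=\min_{e\notin M}\max_{v\in e}\big(\theta_v(M)-\theta_{v,e}\big).$$
Let $\mathcal S_\delta=\{M:\mathrm{mar}_\theta(M)\ge\delta\}$, and let $\mathcal L_\delta\subseteq E$ be the union of these matchings.

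A matching is stable exactly when its margin is positive, and the margin is then at least $\Delta_{\min}$.

**Definition 2 (Certification Cost).** Let $I_e(M)=\sum_{v\in e}d^+(\theta_{v,e},\theta_v(M))$. For $0<\delta\le\Delta_{\mathcal A}$, define
$$c_\delta(\theta)=\min_{M\in\mathcal S_\delta}\ \max_{v\in V}\sum_{e\ni v,\ e\notin\mathcal L_\delta}\frac1{I_e(M)},\qquad c^*(\theta)=c_{\Delta_{\min}}(\theta).$$

Showing that $e$ does not block $M$ takes about $\log T/I_e(M)$ samples. Pairs in $\mathcal L_\delta$ are free, and the remaining pairs are sampled in parallel, so the busiest agent determines the cost.

**Lemma 2.1.**
1. $\Delta_{\mathcal A}=\max_M\mathrm{mar}_\theta(M)$.
2. $c_\delta$ is nondecreasing in $\delta$, and $c^*\le c_\delta\le 2K/\Delta_{\mathcal A}^2$.
3. If $\mathcal L_\delta=E$ then $c_\delta=0$. Otherwise $c_\delta\ge1/\kappa$.

## 3 Centralized Survey-and-Verify Bandit

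The algorithm surveys the market at increasing resolution. It attempts a certification once the survey has cost a small fixed fraction of the estimated certification cost.

Fix $\varepsilon\in(0,1]$, and set $\alpha=\varepsilon/20$ and $\ell=\log T$. Stage $s\in\{2,4,8,\dots\}$ uses the budget and radius
$$Q=Ks/\alpha,\qquad r=\sqrt{12\log (Q)/s}.$$
Given an estimate $\hat\theta$, let $\hat{\mathcal S}_\sigma=\{M:\mathrm{mar}_{\hat\theta}(M)\ge\sigma\}$. The set of *free pairs* $F$ is the union of the matchings in $\hat{\mathcal S}_{6r}$. For each $e\in F$, fix a witness $M_e\in\hat{\mathcal S}_{6r}$ containing $e$. For $M\in\hat{\mathcal S}_{6r}$, define
$$J_e(M)=\sum_{v\in e}d^+\big(\hat\theta_{v,e}+2r,\ \hat\theta_v(M)-3r\big),\qquad D(M)=\max_{v\in V}\sum_{e\ni v,\ e\notin F}\Big\lceil\frac{\ell}{J_e(M)}\Big\rceil .$$

The subroutine $\mathrm{Test}(n)$ records $n_e$ fresh observations of every pair $e$. It samples $e\in F$ by playing $M_e$. It samples the other pairs by playing the colour classes of an optimal edge colouring of the multigraph with $n_e$ copies of each $e\notin F$. The test *passes* if every fresh empirical mean is within $2r$ of the corresponding entry of $\hat\theta$.

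> **Algorithm 1 (Survey and Verify).** For $s=2,4,8,\dots$:
>
> 1. **Survey.** Play $Ks$ round-robin rounds, observing every pair $s$ times. Let $\hat\theta$ be the means of these observations, clipped to $[0,1]$. Compute $F$ and the witnesses.
> 2. **Free run.** If $F=E$, run $\mathrm{Test}$ with $n_e\equiv hs$ for $h=1,2,\dots$ At the first failure, go to the next stage.
> 3. **Plan.** If $F\ne E$, ask a planner for $M\in\hat{\mathcal S}_{6r}$. If it returns nothing, or if $D(M)>Q$, go to the next stage.
> 4. **Verify.** Run $\mathrm{Test}$ with $n_e=s\lceil\ell\rceil$ for $e\in F$ and $n_e=s+\lceil\ell/J_e(M)\rceil$ for $e\notin F$. If it passes, play $M$ for $T$ rounds and stop.

The *exact planner* minimizes $D$ over $\hat{\mathcal S}_{6r}$. The faster *sketch planner* is introduced in Section 4.

### 3.1 Regret Upper Bound

The analysis rests on three facts. A verification accepts an unstable matching with probability at most $1/T$. A stage with an inaccurate survey costs only $O(Q^3)$ in expectation, whatever $T$ is, and occurs with probability at most $Q^{-4}$. Once $r$ is small compared with $\varepsilon\delta$, the estimated cost of the minimizer in Definition 2 is at most about $c_\delta\ell$.

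**Theorem 3.1 (Finite-Time Regret Bound).** Let $\rho=1$ for the exact planner and $\rho=2$ for the sketch planner. For every instance $\theta$ and every $\delta\in(0,\Delta_{\mathcal A}]$, Algorithm 1 satisfies
$$\mathbb E[R_{0/1}(T)]\le\rho(1+\varepsilon)\,c_\delta(\theta)\log T+\frac{CK}{\varepsilon^3\delta^2}\log^2\frac{K}{\varepsilon\delta}.\tag{2}$$
It also satisfies $\mathbb E[R_{0/1}(T)]\le C\varepsilon^{-3}K\log T/\Delta_{\mathcal A}^2$.

The scale $\delta$ is not an input, so (2) may be minimized over it. Taking $\delta=\Delta_{\min}$ gives the following.

**Corollary 3.2.** With the exact planner and $\varepsilon=(\log T)^{-1/4}$, we have $\limsup_{T\to\infty}\mathbb E[R_{0/1}(T)]/\log T\le c^*(\theta)$ for every $\theta$.

**Improved Regret Bound:** At $\delta=\Delta_{\mathcal A}$, the quantity $K/\Delta_{\mathcal A}^2$ that multiplies $\log T$ in (1) appears only in the additive term. The coefficient replacing it is smaller by a factor $\Theta(K)$ on the instances of Proposition 5.2. It is zero when the matchings of margin $\Delta_{\mathcal A}$ cover all pairs. Smaller scales can reduce the coefficient further at longer horizons.

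## 4 Efficient and Anytime Matching Bandit

The set $F$ and its witnesses can be found by linear programming (Appendix B). The computational obstacle is the choice of $M$.

**Proposition 4.1.** Computing $c^*(\theta)$ from rational means is NP-hard in the subgaussian case.

The sketch planner guesses the rewards of about $\log T/\log K$ agents in the best matching. From this guess it derives a reward floor for every agent. With the floors fixed, each agent's load is bounded by a linear function of the matching. The planner solves the resulting linear program and gives every agent its median partner. Details are in Appendix B.

The *hybrid planner* is exact when $K^{4N}\le T$ and uses the sketch otherwise. It therefore satisfies both (2) with $\rho\le2$ and Corollary 3.2. In running times, operations on empirical means and evaluations of $d$ have unit cost.

**Proposition 4.2.** With the hybrid planner, Algorithm 1 spends $T^{1/4}\mathrm{poly}(K,\log T)$ time on planning in total, and $\mathrm{poly}(K,\log T)$ further time per round.

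To remove knowledge of the horizon, we use the standard device of squaring it. Epoch $k=0,1,\dots$ runs a fresh copy of Algorithm 1 for $T_k=3^{2^k}$ rounds, with horizon $T_k$, $\varepsilon=1/10$ and the hybrid planner. There is one exception: a free run in progress extends the epoch until that run fails.

**Theorem 4.3 (Anytime Regret Bound).** For every $\theta$, $T$ and $\delta\in(0,\Delta_{\mathcal A}]$, this policy satisfies
$$\mathbb E[R_{0/1}(T)]\le\min\Big\{9\,c_\delta(\theta)\log T+\frac{CK}{\delta^2}\log^3\frac K\delta,\ \ \frac{CK\log T}{\Delta_{\mathcal A}^2}\Big\}.$$
Its planning time up to round $T$ is $\sqrt T\,\mathrm{poly}(K,\log T)$.

In particular, a single anytime policy has bounded regret on every instance with $c^*(\theta)=0$. The bounded-regret policy in [3] depends on both the target instance and the horizon.

**Regret Comparison:** The table lists guarantees for general markets with two-sided uncertainty.

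| Algorithm | Target | Anytime | Upper bound |
|---|---|---|---|
| Extended-GS [3] | any stable matching | yes | $O(K\log T/\Delta_{\mathcal A}^2+NK)$ |
| E-PSM [4] | user-optimal matching | no | $O(H\log(KT/\Delta_F))$ |
| Theorem 3.1 | any stable matching | no | $\min_\delta\{\rho(1+\varepsilon)c_\delta\log T+\tilde O(K/(\varepsilon^3\delta^2))\}$ |
| Theorem 4.3 | any stable matching | yes | $\min_\delta\{9c_\delta\log T+\tilde O(K/\delta^2)\}$ |

Here $\Delta_F\le\Delta_{\mathcal A}$ is the admissible gap for the user-optimal matching. Also $H=\max_v\sum_{e\ni v}\max(\Delta_F,\Delta_e)^{-2}$, where $\Delta_e$ is the smallest gap between $e$ and another pair at either endpoint.

For a matching of margin $\Delta_{\mathcal A}$, every outside pair has $I_e\ge\max(\Delta_F,\Delta_e)^2/2$. Hence $c_\delta\le2H$ always, and $c_\delta$ can be zero while $H$ cannot. The bound of [4] has no $K/\delta^2$ term, so it can be smaller at short horizons.

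## 5 Regret Lower Bound

In this section rewards are Bernoulli or unit-variance Gaussian, with means in $(0,1)$. A policy, which may know the horizon, is *uniformly good* if its expected regret is $o(T^a)$ for all $a>0$ on every such instance. We begin with the leading term.

**Theorem 5.1 (Optimal Coefficient).** Every uniformly good policy satisfies
$$\liminf_{T\to\infty}\mathbb E[R_{0/1}(T)]/\log T\ge c^*(\theta).$$

By Corollary 3.2, $c^*$ is the exact asymptotic constant.

The constant $c(\theta)$ of [3] is the least total weight $\eta$ on unstable matchings such that $\sum_M\eta(M)\,kl(\theta,\lambda;M)\ge1$ for all alternatives $\lambda$. Here $kl(\theta,\lambda;M)$ is the divergence of one play of $M$. The alternatives agree with $\theta$ on all pairs of stable matchings and destroy *every* stable matching. A learner must also exclude alternatives that destroy only the matching it actually plays, and this can cost much more.

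**Proposition 5.2.** For $N=K\ge4$ and $0<\Delta\le1/(2N^2)$, there is a Bernoulli instance with means in $[1/8,3/4]$ and $\Delta_{\mathcal A}=\Delta$ such that
$$c(\theta)\le\frac1{4(N-1)\Delta^2},\qquad\frac{3}{32\Delta^2}\le c^*(\theta)=c_\Delta(\theta)\le\frac1{4\Delta^2}.$$

On these instances the upper and lower bounds of [3] are each loose by a factor $\Omega(N)$. We turn to the additive term.

**Theorem 5.3 (Necessary Burn-in).** Let rewards be Gaussian, $N=K\ge5$, $0<\delta\le\Delta\le1/20$ and $T\ge\max\{2^{20},K/\delta^2\}$. Suppose a policy has $\mathbb E[R_{0/1}(T)]\le\sqrt T$ on every instance with $\Delta_{\mathcal A}\ge\delta$. Then on some instance with $\Delta_{\mathcal A}\ge\Delta$ and $c_\delta\le17K$,
$$\mathbb E[R_{0/1}(T)]\ge\frac1{2880}\min\Big\{\frac{\log T}{\Delta^2},\frac K{\delta^2}\Big\}.$$

**Corollary 5.4.** Fix $N=K\ge5$ and any $A\ge1$. No policy has expected regret at most $A\,c_\delta\log T+10^{-4}K/\delta^2$ for all Gaussian instances, all $\delta\le\Delta_{\mathcal A}$ and all $T$. Likewise, none has expected regret at most $A\,c^*\log T+\mathrm{poly}(K,1/\Delta_{\mathcal A})$.

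Thus the trade-off over $\delta$ in Theorem 3.1 is inherent to the problem.

## 6 Conclusion and Future Work

We obtained a finite-time bound on binary stable regret whose leading coefficient is instance-optimal and whose burn-in is worst-case optimal up to logarithms. Several questions remain. Our platform uses numerical rewards, whereas the algorithm of [3] needs only partial rankings and can be decentralized. We have not optimized the constants or the dependence on $\varepsilon$. We also do not know whether an efficient planner can avoid the factor two when $T<K^{4N}$.

## Appendix A. Related Work

**Bandit Learning in Matching Markets:** The closest work is [3], from which we take the model, the regret and the special role of pairs lying in stable matchings. Athanasopoulos et al. [4] learn the user-optimal matching by elimination, and schedule samples by edge colouring as we do. Xu et al. [5] obtain exact asymptotic regret through pairwise sampling quotas in serial dictatorships with known priorities. They give no finite-horizon rates and leave two-sided uncertainty open. Pagare et al. [6] study asymptotically optimal identification of a unique stable matching, and Liu et al. [7] use super-stability with comparison feedback.

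**Structured Bandits:** That optimal actions supply free information is central to [9, 10]. Minimizing over the answer to be certified follows Degenne and Koolen [11], and our proof of Theorem 5.1 uses the change of measure of [8]. Estimating first and verifying afterwards appears in [12, 13].

**Stable Matching Polytopes:** Lemma B.1 adapts the tightness property of [14] and the interval rounding of [15] to margins. See [16] for the super-stable polytope with ties, and [17] for an earlier factor-two approximation of a min-max stable matching objective. Guessing a solution on a small sample is the exhaustive sampling method of [18]. We combine these tools through reward floors and tie the sample size to the horizon.

## Appendix B. Algorithms Addendum

Fix a stage and its estimate $\hat\theta$. For $x\in\mathbb R_{\ge0}^E$, write $x(v)=\sum_{e\ni v}x_e$. For $\sigma>0$, let $P_\sigma$ be the set of such $x$ with $x(v)\le1$ for all $v$ and
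$$x_e+\sum_{v\in e}\ \sum_{f\ni v:\ \hat\theta_{v,f}\ge\hat\theta_{v,e}+\sigma}x_f\ \ge1\qquad(e\in E).\tag{3}$$
It contains the indicator vector of every matching in $\hat{\mathcal S}_\sigma$.

Let $Y_v=\{\hat\theta_{v,e}:e\ni v\}\cup\{0\}$. Let $x_v(\cdot)$ be the distribution on $Y_v$ obtained by placing mass $x_e$ at $\hat\theta_{v,e}$ for each $e\ni v$, and the remaining mass at zero. It is an affine function of $x$.

**Lemma B.1 (Median Rounding).** From $x\in P_\sigma$ one can compute in polynomial time a matching $M\in\hat{\mathcal S}_\sigma$ that contains every pair with $x_e=1$ and satisfies, for all $v$,
$$x_v(\hat\theta_v(M))>0,\qquad\sum_{y\le\hat\theta_v(M)}x_v(y)\ge\tfrac12 .$$

*Proof.* Order the pairs at each agent by $\hat\theta$, breaking ties arbitrarily. For $e=(i,j)$, let $A_e$ and $B_e$ be the $x$-mass ranked above $e$ by user $i$ and by arm $j$. Constraint (3) gives $x_e+A_e+B_e\ge1$. Hence
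$$\sum_ex_e\le\sum_ex_e(x_e+A_e+B_e)=\tfrac12\sum_vx(v)^2\le\tfrac12\sum_vx(v)=\sum_ex_e .$$
Equality holds throughout. So $x(v)\in\{0,1\}$ for all $v$, and $x_e+A_e+B_e=1$ whenever $x_e>0$.

Give each pair in the support the interval $[A_e,A_e+x_e)=[1-B_e-x_e,\,1-B_e)$. At an agent with $x(v)=1$, these intervals partition $[0,1)$. They run from best to worst at a user, and from worst to best at an arm. Let $M$ consist of the pairs whose interval contains $1/2$. Then $M$ is a matching, contains every pair with $x_e=1$, and has the two displayed properties.

It remains to check the margin. Take $e=(i,j)\notin M$. The pairs at $i$ counted in the sum in (3) occupy an interval $[0,A')$ with $A'\le A_e$. Those at $j$ occupy $[1-B',1)$ with $B'\le B_e$.

If $x_e=0$, then $A'+B'\ge1$, so these two intervals cover $[0,1)$. If $x_e>0$, then (3) forces $A'=A_e$ and $B'=B_e$, so they cover everything outside the interval of $e$. In both cases they cover $1/2$. Thus an endpoint of $e$ prefers $M$ by at least $\sigma$. ∎

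In particular, $e\in F$ if and only if $P_{6r}\cap\{x_e=1\}\neq\emptyset$, and rounding supplies the witness $M_e$.

We now define the sketch planner. A *state* is a pair $(v,y)$ with $y\in Y_v$. There are at most $2NK+N+K\le3K^2$ states. For a scale $\sigma\in[10r,1]$, set $W=\lceil8\ell/\sigma^2\rceil\le9\ell/\sigma^2$. If $e=\{v,v'\}\in E\setminus F$, define
$$w(v,y;v',y')=\min\Big\{W,\Big\lceil\frac{\ell}{d^+(\hat\theta_{v,e}+2r,\,y-3r)+d^+(\hat\theta_{v',e}+2r,\,y'-3r)}\Big\rceil\Big\},$$
with $\ell/0=\infty$. For all other $v,v'$, set $w=0$. The function $w$ is nonincreasing in $y$ and in $y'$.

If $M\in\hat{\mathcal S}_\sigma$ and $e\notin F$, then $e\notin M$ and $J_e(M)\ge(\sigma-5r)^2/2\ge\sigma^2/8$. The cap $W$ is therefore inactive, and
$$D(M)=\max_v\sum_{v'}w\big(v,\hat\theta_v(M);v',\hat\theta_{v'}(M)\big)\le KW.\tag{4}$$

> **Algorithm 2 (Sketch Planner).** Let $m=\lceil\ell/(4\log(3K^2))\rceil$. For every $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma\ge10r$, and every sequence of $m$ states $(v_k,z_k)$, put
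> $$\tilde\phi_v(y)=\frac{|V|}m\sum_{k=1}^mw(v,y;v_k,z_k).$$
> For every value $\Lambda$ that $\tilde\phi$ takes on a state:
>
> 1. Set the floors $y_v=\min\{y\in Y_v:\tilde\phi_v(y)\le\Lambda\}$.
> 2. Minimize $Z$ over $x\in P_\sigma$, subject to $x_v(y)=0$ for $y<y_v$ and $\sum_{(v',y')}x_{v'}(y')\,w(v,y_v;v',y')\le Z$, for all $v$.
> 3. Round the solution by Lemma B.1 to obtain a candidate.
>
> Skip choices with an undefined floor or an infeasible program. Return the candidate with the least $D$, if there is one.

**Lemma B.2 (Planner Guarantee).** Let $\sigma\in[10r,1]$ be a power of two and let $M^*\in\hat{\mathcal S}_\sigma$. Either planner returns a matching $M$ with
$$D(M)\le\min\Big\{\frac{9K\ell}{\sigma^2},\ \ \rho\,\frac{1+\alpha}{1-\alpha}D(M^*)+\frac{CK\log^2K}{\alpha\sigma^2}\Big\}.$$

*Proof.* For the exact planner this follows from $D(M)\le D(M^*)$ and (4). For the sketch planner, it suffices to exhibit one candidate at scale $\sigma$ satisfying the second bound, since (4) gives the first.

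Put $y_v^*=\hat\theta_v(M^*)$ and $\phi_v(y)=\sum_{v'}w(v,y;v',y^*_{v'})$. Draw $v_1,\dots,v_m$ independently and uniformly from $V$, and set $z_k=y^*_{v_k}$. For a fixed state $(v,y)$, the variables $X_k=w(v,y;v_k,z_k)/W$ lie in $[0,1]$ and have mean $p=\phi_v(y)/(|V|W)$. We have $\mathbb Ee^{\pm\alpha X_k}\le e^{p(\pm\alpha+\alpha^2)}$, so Markov's inequality gives
$$\mathbb P\Big(\Big|\sum_kX_k-mp\Big|>\alpha mp+\frac{\log(7K^2)}\alpha\Big)\le\frac2{7K^2}.$$
A union bound over at most $3K^2$ states leaves positive probability. Hence some enumerated sequence satisfies $|\tilde\phi_v(y)-\phi_v(y)|\le\alpha\phi_v(y)+\beta$ on all states, where
$$\beta=\frac{|V|W\log(7K^2)}{\alpha m}\le\frac{72K\log^2(7K^2)}{\alpha\sigma^2}.$$
The factor $\ell$ has cancelled between $W$ and $m$.

Take this sequence and $\Lambda=\max_v\tilde\phi_v(y_v^*)$, so that $\Lambda\le(1+\alpha)D(M^*)+\beta$. The floors are defined and satisfy $y_v\le y_v^*$ and $\phi_v(y_v)\le(\Lambda+\beta)/(1-\alpha)$. The indicator of $M^*$ is thus feasible, and the optimum satisfies
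$$Z\le\frac{(1+\alpha)D(M^*)+2\beta}{1-\alpha}.$$

Let $M$ be the rounding of an optimal $x$. Lemma B.1 gives $\hat\theta_v(M)\ge y_v$. Monotonicity of $w$ and the median property then give
$$w\big(v,\hat\theta_v(M);v',\hat\theta_{v'}(M)\big)\le w\big(v,y_v;v',\hat\theta_{v'}(M)\big)\le2\sum_{y'}x_{v'}(y')\,w(v,y_v;v',y').$$
Summing over $v'$ and using (4) yields $D(M)\le2Z$. ∎

*Proof of Proposition 4.2.* Planning occurs only after a survey with $Ks\le T$. So there are $O(\log T)$ planning stages, each with $O(\log T)$ scales.

The sketch planner enumerates at most $(3K^2)^m\le3K^2T^{1/4}$ sequences per scale and $3K^2$ values of $\Lambda$ per sequence. Each linear program has size $\mathrm{poly}(K)$ and integer coefficients of $O(\log T)$ bits.

A matching of positive margin covers all users, since otherwise some user and some arm are both unmatched. When it is used, the exact planner therefore inspects at most $K^N\le T^{1/4}$ matchings.

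Finally, by Kőnig's edge-colouring theorem, a bipartite multigraph has a matching covering all vertices of maximum degree. Playing one such matching per round realizes the optimal colouring in polynomial time per round. ∎

*Proof of Proposition 4.1.* We reduce from 2-colourability of 3-uniform hypergraphs, which is NP-complete [20]. Index the triples by $h\in\mathbb Z_n$, with $n\ge2$. For each vertex $x$ and each $h$, create a user and an arm named $(x,h)$. For each $h$, also create a user and an arm named $h$. With $K$ the resulting number of arms, set $\Delta=1/(10K)$. Assign the following means, choosing distinct rationals within the intervals.

| Pair | User's mean | Arm's mean |
|---|---|---|
| user $(x,h)$, arm $(x,h)$ | $0.9$ | $0.6$ |
| user $(x,h)$, arm $(x,h+1)$ | $0.6$ | $0.9$ |
| user $h$, arm $h$ | $0.6$ | $0.6$ |
| for $x$ in triple $h$: user $h$, arm $(x,h)$; and user $(x,h)$, arm $h$ | $[0.6-1.01\Delta,\,0.6-\Delta]$ | same interval |
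| all others | $(0,0.1)$ | $(0,0.1)$ |

The arms' first choices form a matching, which is therefore the user-pessimal stable matching [19]. It gives each user $0.6$, so stable matchings use only the first three rows. Each corresponds to a colouring, in which the colour of $x$ records whether its cycle uses the first row or the second. Every colouring is stable, because every agent receives at least $0.6$ and every pair has an endpoint valuing it at most $0.6$.

A pair in the fourth row has $1/I_e\in[0.98\Delta^{-2},\Delta^{-2}]$ when its endpoint $(x,h)$ receives $0.6$. Every other pair in the last two rows has a gap of at least $0.3$, so $1/I_e\le23$. User $h$ has one expensive pair for each vertex of the first colour in triple $h$, and arm $h$ has one for each vertex of the second colour. All other agents have at most one.

Thus $c^*\le2\Delta^{-2}+23K\le2.3\Delta^{-2}$ if a proper colouring exists, and $c^*\ge2.9\Delta^{-2}$ otherwise. ∎

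## Appendix C. Proofs of Preliminary Section

*Proof of Lemma 2.1.* (1) Let $M$ be super-stable for an admissible partial rank whose comparisons all have gap at least $g$. Every pair outside $M$ is rejected by one of these comparisons, so $\mathrm{mar}_\theta(M)\ge g$. Conversely, suppose $\mathrm{mar}_\theta(M)=g>0$. The true comparisons of gap at least $g$ form a partial rank for which $M$ is super-stable.

(2) As $\delta$ decreases, $\mathcal S_\delta$ and $\mathcal L_\delta$ grow, and they are constant for $\delta\le\Delta_{\min}$. In both reward models $d(a,b)\ge(a-b)^2/2$. So a matching of margin $\Delta_{\mathcal A}$ has $I_e\ge\Delta_{\mathcal A}^2/2$ for every outside pair.

(3) The first claim is immediate. For two means $a<b$ we have $d(a,b)\le\kappa(b-a)^2/2$. In the Bernoulli case this follows from $kl(a,b)=\int_a^b\frac{x-a}{x(1-x)}dx$. Hence $I_e(M)\le\kappa$, which gives the second claim. ∎

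## Appendix D. Proofs of Regret Upper Bounds

Let $\bar R$ be the number of unstable rounds when Algorithm 1 runs without being cut off at round $T$. Then $R_{0/1}(T)\le\bar R$. All probabilities concerning a stage are conditional on reaching it.

Sample sizes are fixed before each survey or test begins. By Chernoff's bound, an average of $n$ rewards with mean at least $b$ is at most $a<b$ with probability at most $e^{-nd(a,b)}$. Also, an average of $n\ge hs$ rewards deviates from its mean by at least $r$ in a given direction with probability at most $e^{-hsr^2/2}=Q^{-6h}$. Since $4NK\le Q^2$, for $h\ge1$ we obtain
$$\mathbb P(\text{one of the }2NK\text{ such averages deviates by at least }r)\le Q^{-4h}.\tag{5}$$

Call a survey *accurate* if $\|\hat\theta-\theta\|_\infty\le r$. By (5), it is inaccurate with probability at most $Q^{-4}$. Margins under $\theta$ and $\hat\theta$ differ by at most $2\|\hat\theta-\theta\|_\infty$. After an accurate survey, therefore:

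- every matching in $\hat{\mathcal S}_{6r}$ is stable;
- a verification fails with probability at most $Q^{-4}$;
- a free run ever fails with probability at most $\sum_hQ^{-4h}\le2Q^{-4}$.

By Kőnig's theorem, a verification spends at most $Ks+D(M)$ rounds on the pairs outside $F$.

**Lemma D.1 (Soundness).** For any $\hat\theta$, the verification of an unstable $M$ passes with probability at most $1/T$.

*Proof.* Fix a blocking pair $e$, so that $\theta_{v,e}\ge\theta_v(M)$ at both endpoints. Put $a_v=\hat\theta_{v,e}+2r$ and $b_v=\hat\theta_v(M)-3r$. Call $v\in e$ *relevant* if $a_v<b_v$. A relevant endpoint is matched in $M$.

Since $M\in\hat{\mathcal S}_{6r}$, we have $J_e(M)\ge r^2/2\ge1/s$. Hence $n_eJ_e(M)\ge\ell$, whether or not $e\in F$.

Suppose first that $\theta_v(M)<b_v$ for some relevant $v$. Passing requires the fresh mean of $v$ on its pair in $M$ to be at least $b_v+r$. That pair lies in $F$ and has at least $s\ell$ samples. The probability is at most $e^{-s\ell r^2/2}\le e^{-\ell}$.

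Otherwise $\theta_{v,e}\ge b_v$ at every relevant $v$. Passing requires the fresh mean of each such $v$ on $e$ to be at most $a_v$. By independence, the probability is at most $\prod_ve^{-n_ed(a_v,b_v)}=e^{-n_eJ_e(M)}\le e^{-\ell}$. ∎

**Lemma D.2 (Cost of a Wrong Survey).** A verification starts only if $\ell\le sQ$. For any $\hat\theta$, the expected regret of a stage after its survey, including any commitment, is at most $4Q^3$.

*Proof.* In the subgaussian case $J_e\le1$. In the Bernoulli case each nonzero term of $J_e$ is at most $kl(0,1-3r)\le1/(3r)$. So $J_e\le s$ in both cases. A verification requires $F\ne E$, and then $Q\ge D(M)\ge\ell/s$.

The length of a verification is thus at most $K^2s\lceil\ell\rceil+Ks+Q\le3Q^3$. By Lemma D.1, the commitment adds at most $1$ in expectation.

A free run has no regret unless some witness is unstable. In that case its margins under $\theta$ and $\hat\theta$ differ by at least $6r$, so some entry of $\hat\theta$ is wrong by at least $3r$. Each test then passes with conditional probability at most $Q^{-6}\le1/2$. The expected length of the run is at most $\sum_hK^2hs\,2^{1-h}=4K^2s\le4Q^3$. ∎

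**Lemma D.3 (Accounting).** Let $s_0$ be a stage and $U\ge0$. Suppose that at every stage $s\ge s_0$ with an accurate survey, either $F=E$ or the planner returns $M$ with $D(M)\le U$. Then
$$\mathbb E\bar R\le(1+8\alpha)U+2Ks_0/\alpha .$$
Free runs contribute at most $1$ to this expectation.

*Proof.* Let $s_1\ge s_0$ be the first stage with $Ks_1/\alpha\ge U$. Then $Ks_1\le Ks_0+2\alpha U$. A stage $s\ge s_1$ is followed by another with probability at most $3Q^{-4}$. All regret is covered by four charges.

1. Charge $2Ks$ to every stage reached. This covers its survey and the term $Ks$ in a verification. The expected total is at most $4Ks_1+\sum_s12KsQ^{-4}$.
2. Charge all regret that follows an inaccurate survey within its stage. By Lemma D.2, the expected total is at most $\sum_s4Q^{-1}$. This includes all regret of free runs.
3. Charge $D(M)\le Q$ to each failed verification after an accurate survey. The expected total is at most $\sum_sQ^{-3}$.
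4. Charge $D(M)$ to a successful verification after an accurate survey. This happens at most once, and $D(M)\le\max\{U,Ks_0/\alpha\}$.

Since $\sum_sQ^{-1}=\alpha/K\le1/40$, the three series add up to less than $1$. The total is at most $(1+8\alpha)U+4Ks_0+Ks_0/\alpha+1$, and $\alpha\le1/20$ gives the claim. ∎

*Proof of Theorem 3.1.* Let $s_0$ be the first stage from which on $r\le\alpha\delta/(32\kappa)$. Then
$$s_0\le\frac{C}{\varepsilon^2\delta^2}\log\frac K{\varepsilon\delta}.\tag{6}$$
Let $M^*$ attain $c_\delta$, and let $\sigma$ be the power of two in $(\delta/4,\delta/2]$. Consider a stage $s\ge s_0$ with an accurate survey. Then $\sigma\ge10r$ and $\mathcal S_\delta\subseteq\hat{\mathcal S}_\sigma$, so $\mathcal L_\delta\subseteq F$.

For two means $a<b$, both partial derivatives of $d$ are at most $\kappa(b-a)$ in absolute value on $[a,b]^2$. Moving each argument inward by $\min\{4r,(b-a)/2\}$ gives
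$$d^+(a+4r,b-4r)\ge d(a,b)-8\kappa r(b-a).$$
For $e\notin M^*$, let $g=\max_{v\in e}(\theta_v(M^*)-\theta_{v,e})\ge\delta$. Then $I_e(M^*)\ge g\delta/2$. Accuracy and monotonicity of $d^+$ give
$$J_e(M^*)\ge I_e(M^*)-16\kappa rg\ge(1-\alpha)I_e(M^*).$$
Hence $D(M^*)\le c_\delta\ell/(1-\alpha)+K$. By Lemma B.2, the hypothesis of Lemma D.3 holds with
$$U=\rho\frac{1+\alpha}{(1-\alpha)^2}\,c_\delta\ell+\frac{CK\log^2K}{\varepsilon\delta^2}.$$
We have $(1+8\alpha)(1+\alpha)(1-\alpha)^{-2}\le e^{12\alpha}\le1+\varepsilon$. Together with (6), this proves (2), even with $\bar R$ in place of $R_{0/1}(T)$.

For the second bound, take $\delta=\Delta_{\mathcal A}$ and $U=9K\ell/\sigma^2\le144K\ell/\Delta_{\mathcal A}^2$. If $T\ge K/(\varepsilon\Delta_{\mathcal A})$, the logarithm in (6) is at most $\ell$, and Lemma D.3 gives the claim. Otherwise use $R_{0/1}(T)\le T$. ∎

*Proof of Theorem 4.3.* Let $B=CK\delta^{-2}\log^2(K/\delta)$ bound the additive term of (2) at $\varepsilon=1/10$. Since (2) holds for $\bar R$, epoch $k$ has expected regret at most $2.2\,c_\delta\log T_k+B$ given that it starts, including any extension.

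Epoch $k\ge1$ can start by round $T$ only if $T_{k-1}<T$. So at most $2+2\log\log T$ epochs matter, and for these $T_k\le T^2$ and $\sum_k\log T_k\le4\log T$. Proposition 4.2 now gives the planning time.

The expected regret of an epoch is also at most $CK\log T_k/\Delta_{\mathcal A}^2+1$, where the $1$ covers the extension by Lemma D.3. Summing over $k$ gives the second regret bound. For the first, we distinguish two cases.

If $c_\delta>0$, then $c_\delta\ge1/\kappa$ by Lemma 2.1. The regret is at most $8.8\,c_\delta\log T+2B+2B\log\log T$. The inequality $\log x\le x/y+\log y$ with $y=10\kappa B$ gives
$$2B\log\log T\le0.2\,c_\delta\log T+2B\log(10\kappa B),$$
which proves the bound.

If $c_\delta=0$, then $\mathcal L_\delta=E$. Take $s_0$ as in (6), and consider an epoch with $\log T_k>Ks_0^2/\alpha$. By Lemma D.2, it starts no verification at a stage $s\le s_0$. With probability at least $1-\sum_s3Q^{-4}\ge1/2$, all its surveys are accurate and none of its tests fails. On that event a free run begins by stage $s_0$, within $2Ks_0<T_k$ rounds, and never ends. The expected number of epochs ever started is therefore at most $C\log(K/\delta)$, and each costs at most $B$ in expectation. ∎

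## Appendix E. Proofs of Regret Lower Bounds

Write $n_e(T)$ and $n_M(T)$ for the numbers of plays of a pair and of a matching.

*Proof of Theorem 5.1.* Let $\mathcal S$ be the set of stable matchings and $\mathcal L$ their union. Fix $\eta\in(0,1/2)$, $M\in\mathcal S$ and $e\notin\mathcal L$.

Form $\lambda$ by raising each mean $\theta_{v,e}<\theta_v(M)$ to slightly above $\theta_v(M)$. We can do this so that $\lambda$ is a valid instance and one observation of $e$ has divergence $I'\in(0,(1+\eta)I_e(M)]$. Under $\lambda$, the pair $e$ blocks $M$. Put $n_0=\lfloor(1-2\eta)\log T/I'\rfloor$ and
$$\mathcal E_{M,e}=\{n_M(T)\ge T/(2|\mathcal S|),\ n_e(T)\le n_0\}.$$
Uniform goodness and Markov's inequality give $\mathbb P_\lambda(\mathcal E_{M,e})=o(T^{\eta-1})$.

Let $Z_n$ be the log-likelihood ratio of $\theta$ against $\lambda$ for the first $n$ observations of $e$. A change of measure gives
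$$\mathbb P_\theta(\mathcal E_{M,e})\le T^{1-\eta}\,\mathbb P_\lambda(\mathcal E_{M,e})+\mathbb P_\theta\Big(\max_{n\le n_0}Z_n>(1-\eta)\log T\Big).$$
Both terms tend to zero, the second because $Z_n/n\to I'$ almost surely. So with probability tending to one, none of the finitely many events $\mathcal E_{M,e}$ occurs.

In that case, either $R_{0/1}(T)\ge T/2$, or some $M\in\mathcal S$ is played at least $T/(2|\mathcal S|)$ times. In the latter case $n_e(T)\ge\frac{1-2\eta}{1+\eta}\log T/I_e(M)$ for all $e\notin\mathcal L$. A round containing such a pair is unstable, and it contains at most one pair at each agent. Thus
$$R_{0/1}(T)\ge\max_v\sum_{e\ni v,\ e\notin\mathcal L}n_e(T)\ge\frac{1-2\eta}{1+\eta}\,c^*\log T.$$
Take expectations, let $T\to\infty$, and then let $\eta\downarrow0$. ∎

*Proof of Proposition 5.2.* Take indices modulo $N$. For $1\le k<N$, let $u_k=\frac34-\frac k{2N}$. Give every pair $(i,i+k)$, which we say has *shift* $k$, the user and arm means $(u_k,1-u_k)$. Give the diagonal pair $(k,k)$ the means $(u_k-\Delta,1-u_k-\Delta)$, and give $(N,N)$ the means $(\frac18,\frac18)$.

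Let $M_k$ consist of all pairs of shift $k$. Both endpoints of $(k,k)$ prefer $M_k$ by exactly $\Delta$. Every other outside pair has an endpoint that prefers $M_k$ by at least $1/(2N)$. So $M_k$ has margin $\Delta$.

We show that there are no other stable matchings. If $M$ and $M'$ are stable and $e\in M'\setminus M$, then one endpoint of $e$ prefers $M'$ [19, Theorem 1.3.1]. This excludes diagonal pairs, since both endpoints of each prefer some $M_k$. Now suppose user $i$ has the largest shift $k$ in a stable matching. If $k=1$, the matching is $M_1$. If $k\ge2$, user $i$ prefers arm $i+k-1$, so that arm must have shift $k$. Its partner is user $i-1$. By induction the matching is $M_k$.

Hence $\Delta_{\mathcal A}=\Delta$ and $c^*=c_\Delta$, and each agent has exactly one pair outside $\mathcal L_\Delta$. Pinsker's inequality gives $I_e(M_k)\ge4\Delta^2$ for all diagonal $e$. The inequality $kl(a,b)\le(a-b)^2/(b(1-b))$ gives $I_{(k,k)}(M_k)\le32\Delta^2/3$. These prove the bounds on $c^*$.

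An alternative in the definition of $c(\theta)$ changes only diagonal means and blocks every $M_k$. Either $(k,k)$ blocks $M_k$ for every $k$, or some mean moves by at least $1/(2N)$. By Pinsker's inequality, one play of the diagonal matching has divergence at least
$$\min\{4(N-1)\Delta^2,\ 1/(2N^2)\}=4(N-1)\Delta^2.$$
Weight $1/(4(N-1)\Delta^2)$ on that matching is therefore feasible. ∎

*Proof of Theorem 5.3.* We build markets in which one pair must be sampled often. It is free through one of two matchings, but finding out which one is expensive.

**Instances.** Let $k=K-2$. The users are $1,\dots,k,p,q$ and the arms are $1,\dots,k,p',q'$, with numerical indices taken modulo $k$. The instance $\theta^0$ has the means below. Unlisted means lie in $(0,0.1)$, and means chosen from intervals are distinct.

| Agent | Means |
|---|---|
| user $1$ | $0.5+\Delta$ for arm $1$; $0.5$ for arm $2$ |
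| user $i\in\{2,\dots,k\}$ | $0.9$ for arm $i$; $0.5$ for arm $i+1$; $0.5-\delta$ for $p'$ |
| user $p$ | $0.9$ for $p'$; $0.5$ for $q'$; $[0.5-2\delta,\,0.5-\delta]$ for arms $2,\dots,k$ |
| user $q$ | $0.9$ for $q'$; $0.5$ for $p'$ |
| arm $j\in\{1,\dots,k\}$ | $0.9$ for $p$; $0.7$ for user $j-1$; $0.5$ for user $j$ |
| arm $p'$ | $0.9$ for $q$; $[0.6,0.8]$ for users $2,\dots,k$; $0.5$ for $p$ |
| arm $q'$ | $0.9$ for $p$; $0.5$ for $q$ |

Let $e=(1,2)$, and let $M_0$ give every user its first choice. Let $M_1$ and $M_2$ both contain all pairs $(i,i+1)$. Complete $M_1$ with $(p,p'),(q,q')$ and $M_2$ with $(p,q'),(q,p')$.

At $\theta^0$, arm-proposing deferred acceptance returns $M_2$, so $M_2$ is user-pessimal. Every stable matching therefore gives each user one of its top two arms. Those containing $e$ are $M_1$ and $M_2$, and the others contain $(1,1)$ and $(2,2)$.

Call the pairs in $G_1=\{(i,p'):2\le i\le k\}$ and $G_2=\{(p,j):2\le j\le k\}$ *probes*. No probe lies in a stable matching of $\theta^0$. For a probe $f$, obtain $\theta^f$ from $\theta^0$ by raising the user's mean on $f$ to $0.5+\delta$. Obtain $\lambda$ from $\theta^0$ by raising the user's mean on $e$ to $0.5+2\Delta$. The table gives the following.

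- If $f\in G_1$, then under $\theta^f$ the pair $f$ blocks $M_1$, and $M_2$ has margin at least $\delta$.
- If $f\in G_2$, then under $\theta^f$ the pair $f$ blocks $M_2$, and $M_1$ has margin at least $\delta$.
- Under $\lambda$, the matching $M_1$ has margin at least $\delta$.
- Under every $\theta^f$, user $1$ prefers $M_0$ to $e$ by $\Delta$. For every other pair outside $M_0$, its user prefers $M_0$ by at least $0.35$.

Thus every $\theta^f$ has $\Delta_{\mathcal A}\ge\Delta$, $e\in\mathcal L_\delta$ and $c_\delta\le2K/0.35^2\le17K$.

Raising a mean on one pair cannot stabilize an unstable matching that avoids that pair, because its blocking pairs persist. Under $\lambda$, the pair $e$ also blocks the stable matchings of $\theta^0$ that avoid it. So every stable matching of $\lambda$ contains $e$.

Set
$$B=\Big\lfloor\min\Big\{\frac{\log T}{32\Delta^2},\frac{K-3}{144\delta^2}\Big\}\Big\rfloor\in[1,T/2].$$
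We use the standard fact that the divergence between two laws of a stopped history equals the sum of the per-sample divergences weighted by expected sample counts [21].

**The pair $e$ must be sampled.** Let $\mathcal E=\{n_e(T)<B\}$. Under $\lambda$, this event forces regret at least $T/2$. The hypothesis gives $\mathbb P_\lambda(\mathcal E)\le2/\sqrt T$. Stop at the $B$-th play of $e$, or at round $T$. Data processing gives
$$2B\Delta^2\ge kl\big(\mathbb P_{\theta^0}(\mathcal E),\mathbb P_\lambda(\mathcal E)\big)\ge\mathbb P_{\theta^0}(\mathcal E)\log(\sqrt T/2)-\log2.$$
Since $2B\Delta^2\le(\log T)/16$ and $\log2\le(\log T)/20$, we obtain $\mathbb P_{\theta^0}(\mathcal E)\le1/4$.

**These samples are not free.** Call a round *active* if its matching contains $e$ or a probe. Let $\tau$ be the $B$-th active round, or $T$ if there is none. Let $X_f\in[0,B]$ count the active rounds up to $\tau$ that are unstable under $\theta^f$.

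Every active matching is unstable under at least half of the $2(K-3)$ instances $\theta^f$. We showed this above for $M_1$ and $M_2$. Any other active matching is unstable at $\theta^0$ and contains at most two probes, so it remains unstable under at least $2(K-3)-2\ge K-3$ of them. Outside $\mathcal E$ there are $B$ active rounds. Hence the average of $\mathbb E_{\theta^0}X_f$ over $f$ is at least $3B/8$.

At most $2B$ probe samples are taken up to $\tau$. A sample of $f$ has divergence at most $(3\delta)^2/2$ between $\theta^0$ and $\theta^f$. The average divergence of the stopped histories is thus at most $4.5\delta^2B/(K-3)\le1/32$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/8$.

It follows that some probe has $\mathbb E_{\theta^f}[R_{0/1}(T)]\ge\mathbb E_{\theta^f}X_f\ge B/4$. The stated bound follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$ and $K-3\ge2K/5$. ∎

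*Proof of Corollary 5.4.* Take $\Delta^2=10^{-6}/(AK)$ and $T=\lceil\exp(K\Delta^2/\delta^2)\rceil$, and let $\delta$ be small. By Lemma 2.1, either proposed guarantee is polynomial in $1/\delta$ on instances with $\Delta_{\mathcal A}\ge\delta$, hence at most $\sqrt T$. Theorem 5.3 gives an instance with $\Delta_{\mathcal A}\ge\Delta$ and expected regret at least $K/(2880\delta^2)$.

On that instance,
$$Ac^*\log T\le Ac_\delta\log T\le34\cdot10^{-6}K/\delta^2.$$
Either additive term is at most $10^{-4}K/\delta^2$ for small $\delta$. The sum is less than $K/(2880\delta^2)$, a contradiction. ∎
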